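\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\V{\mathbb{V}}
\def\It{\tilde{I}}
\def\mt{\tilde{\mu}}
\def\M{\mathcal{M}}
\def\HH{\mathcal{H}}
\def\EE{\mathcal{E}}
\def\RR{\mathcal{R}}
\def\bv{\mathbf{v}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\marg}{marg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The linear classifiers of Radon-CDT space and their universality on Gaussian-interpolated digital images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Radon cumulative distribution transform (Radon-CDT) is known to linearize image classes that are generated from a template by translations and scalings. Here we determine what its linear classifiers can compute when no generative model is assumed. For normalized nonnegative images on a finite grid, interpolated with an untruncated Gaussian of any width, we prove that every shift-invariant polynomial in the pixel values is exactly a linear functional of the Radon-CDT. Hence any two closed sets of such images are linearly separable in transform space, provided that no image of one set is a shift of an image of the other. The margin is positive, but we give no general lower bound for it. On large grids the result fails for every compactly supported interpolation kernel, because of a linear identity among eight images that differ in three patches. We then prove that this identity, together with linearity under translation and scaling, characterizes the transform. A continuous functional of compactly supported probability measures in the plane has these properties if and only if it is a limit of affine functionals of the Radon-CDT. This yields a necessary and sufficient condition for the linear separability of closed classes in a bounded field of view.
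\end{abstract}

\section{Introduction}

Much of image pattern recognition consists of finding a representation in which a simple decision rule suffices. The Fourier, wavelet and Radon transforms cannot enlarge the set of problems that a linear classifier solves, since a linear functional of their coefficients is a linear functional of the pixels. Kolouri, Park and Rohde \cite{kpr} proposed a nonlinear alternative that is still invertible and has a closed form. Their Radon-CDT applies the cumulative distribution transform \cite{cdt} to each projection of an image.

It is shown in \cite{kpr} that two different classes, each generated from one mother image by a convex group of sinogram warps, have disjoint convex hulls in transform space. The examples given there are translations and isotropic scalings. The same paper reports that linear classifiers also improve on faces, cell nuclei and smoothed edge maps, which do not follow this model. The question behind the transform was thus left open: which classification problems does it make linearly separable?

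Subsequent theory has largely kept the template model. Shifat-E-Rabbi et al.\ \cite{subspace} derived a nearest subspace classifier from it. For the related linear optimal transport embedding, Aldroubi et al.\ \cite{alr} showed that in two or more dimensions the underlying composition rule holds for all templates only for translations and isotropic scalings. Bounded perturbations of such maps are treated in \cite{mc,shear}. Beckmann et al.\ \cite{bbb1,bbb2,bbb3} reached affine classes by normalizing the Radon-CDT and pooling over angles, and Sonis et al.\ \cite{sbk} obtained a metric on affine classes by whitening and alignment. In another direction, Gaussian-type kernels built on the transform \cite{kzr} are universal \cite{mpc}. These last two lines of work apply a further nonlinear operation to the data.

In this paper we study the unmodified transform, followed only by a linear functional, and we assume no generative model. We prove two main results.

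The first concerns digital images. Suppose that normalized nonnegative pixel values on a finite grid are interpolated with a Gaussian, which is a linear operation. Then \emph{every} shift-invariant polynomial in the pixel values, of any degree, is a linear functional of the Radon-CDT (Theorem \ref{thm:digital}). Consequently the two mother images of \cite{kpr} can be replaced by two arbitrary closed sets of such images, as long as no image of one set is a shift of an image of the other. The sets need not be convex, finite, generic or related to a group.

The second concerns images of unlimited resolution, modeled as compactly supported probability measures in the plane. We observe that three mass-preserving edits do not interact in transform space when they are made in three disks that no single line meets. We prove that this identity completes the list of linear properties in \cite{kpr}. A continuous functional satisfies it, and is affine under translation and scaling, if and only if it is a limit of affine functionals of the Radon-CDT (Theorem \ref{thm:char}). This gives an exact criterion for separability. It also decides whether the margin supplied by the first theorem survives as the grid is refined.

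The proof of the first theorem starts from polynomially weighted integrals of quantile functions, as used for L-moments \cite{hosking} and expected convex hulls \cite{vitale}. A Gaussian reduction formula of the kind given by Plackett \cite{plackett} turns them into iterated integrals \cite{chen} in the projection angle. We show that these are independent by the argument of Deneufch\^atel et al.\ \cite{ddms}, and we exclude the remaining cancellations with an infinite reflection group. The second theorem is in the spirit of the classification of valuations on convex sets \cite{mcmullen}, and our use of parity as an obstruction follows Minsky and Papert \cite{mp}. To our knowledge neither theorem has appeared before.

Section \ref{sec:prelim} fixes notation and Section \ref{sec:main} states the results. Section \ref{sec:num} treats finitely many projection angles, Section \ref{sec:ex} gives examples, and Section \ref{sec:con} discusses limitations. The proofs are in the Appendix.

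\section{Preliminaries}
\label{sec:prelim}

\subsection{The Radon-CDT}

An image is a probability measure $\mu$ on $\R^2$ with finite second moment. We identify a density with its measure. With $\xi_\theta=(\cos\theta,\sin\theta)$, let
\begin{align*}
F_\mu(t,\theta)&=\mu\{x: x\cdot\xi_\theta\le t\},\\
\mt(u,\theta)&=\inf\{t:F_\mu(t,\theta)\ge u\},\qquad 0<u<1 .
\end{align*}
We call $\mt$ the Radon-CDT of $\mu$ and regard it as an element of $\HH=L^2((0,1)\times(0,\pi))$. The remaining angles are redundant, since $\mt(u,\theta+\pi)=-\mt(1-u,\theta)$ for almost every $u$.

The transform in \cite{kpr} uses a positive reference image $I_0$ with sinogram $\hat I_0$, and equals
\[
\big(\mt(F_{I_0}(t,\theta),\theta)-t\big)\sqrt{\hat I_0(t,\theta)} .
\]
The substitution $u=F_{I_0}(t,\theta)$ shows that the two versions differ by a fixed affine isometry. Our results therefore hold for every reference, with a constant added to the linear functionals.

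The margin of two nonempty classes $\P$ and $\Q$ is
\[
\marg(\P,\Q)=\sup_{\|w\|\le1}\frac12\Big(\inf_{\mu\in\P}\langle w,\mt\rangle-\sup_{\nu\in\Q}\langle w,\tilde\nu\rangle\Big).
\]
We call the classes \emph{linearly separable} if the margin is positive. For infinite classes this is stronger than having disjoint convex hulls, which only says that each finite sample can be separated.

Let $\M_R$ be the set of images supported in the closed disk of radius $R$ about the origin, and let $\M=\bigcup_R\M_R$. The 2-Wasserstein distance $W_2$ metrizes weak convergence on $\M_R$ and makes it compact. We write $\mu^\circ$ for the translate of $\mu$ with mean zero. The map $\mu\mapsto\mu^\circ$ does not increase $W_2$ distances.

\subsection{Digital images}

Let $\Gamma\subset\R^2$ be any finite set of pixel sites. A digital image is a point of the simplex
\[
\Delta=\Big\{p\in[0,1]^\Gamma:\sum_{x\in\Gamma}p_x=1\Big\},
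\]
which we also identify with the measure $\sum_xp_x\delta_x$. Given a probability density $\phi$, the interpolation kernel, the image to be transformed is
\[
I_p=\sum_{x\in\Gamma}p_x\,\phi(\cdot-x).
\]
We write $\phi_\sigma$ for the centered isotropic Gaussian density of width $\sigma$.

We say that $q\in\Delta$ is a \emph{shift} of $p\in\Delta$ if the two measures are translates of one another, the case $q=p$ included. No intensity may leave the grid or wrap around it. In particular, an image whose pixels are all positive has no shift other than itself. A function on $\Delta$ is \emph{shift-invariant} if it takes the same value at an image and at each of its shifts.

\section{Linear classifiers in the Radon-CDT space}
\label{sec:main}

\subsection{Radon-CDT properties}

We begin with three properties of the transform. The first two are known.

{\bf Continuity.} Projecting a coupling onto each direction gives
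\begin{equation}
\|\mt-\tilde\nu\|\le\sqrt\pi\,W_2(\mu,\nu).
\label{eq:lip}
\end{equation}

{\bf Translation and scaling.} For $a>0$ and $b\in\R^2$, let $\mu_{a,b}$ be the push-forward of $\mu$ by $x\mapsto ax+b$. Then
\begin{equation}
\mt_{a,b}(u,\theta)=a\,\mt(u,\theta)+b\cdot\xi_\theta .
\label{eq:hom}
\end{equation}

{\bf Three patches.} Let $D_1,D_2,D_3$ be closed disks such that no line meets all three. Let $\eta_i$ be a finite signed measure of total mass zero supported in $D_i$. Suppose that the eight measures $\mu_S=\mu+\sum_{i\in S}\eta_i$, $S\subset\{1,2,3\}$, belong to $\M$. We call them a \emph{three-patch family}. Every such family satisfies
\begin{equation}
\sum_S(-1)^{|S|}\,\mt_S=0 .
\label{eq:three}
\end{equation}
To see this, note that for large $R$
\[
\mt_S(u,\theta)=-R+\int_{-R}^R\mathbf 1\{F_{\mu_S}(t,\theta)<u\}\,dt .
\]
The line $x\cdot\xi_\theta=t$ misses some $D_i$, so $F_{\mu_S}(t,\theta)$ does not depend on whether $i\in S$. The eight integrands therefore cancel in pairs.

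\subsection{Linear separability of digital images}

For $k\ge2$ define the weight
\[
w_k(u)=1-(-1)^k-2k(2u-1)^{k-1},
\]
which has integral zero over $(0,1)$.

\begin{theorem}
\label{thm:digital}
Let $\Gamma\subset\R^2$ be finite and let $\phi=\phi_\sigma$, with any $\sigma>0$.
\begin{enumerate}
\item[(i)] Let $P$ be a shift-invariant polynomial on $\Delta$ of degree at most $k$, where $k\ge2$. There are $\alpha,\beta\in L^2(0,\pi)$ such that $w(u,\theta)=\alpha(\theta)w_k(u)+\beta(\theta)w_{k+1}(u)$ satisfies
\[
P(p)=\langle w,\It_p\rangle\qquad\text{for all }p\in\Delta .
\]
\item[(ii)] Every continuous shift-invariant function on $\Delta$ is a uniform limit of functionals of this form.
\item[(iii)] Let $\P,\Q\subset\Delta$ be nonempty closed sets such that no element of $\P$ is a shift of an element of $\Q$. There is $w\in\HH$ with $\langle w,\It_p\rangle\ge1$ on $\P$ and $\langle w,\It_p\rangle\le-1$ on $\Q$. The same functional keeps its sign on all translated and scaled copies of these images $I_p$.
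\end{enumerate}
\end{theorem}

The proof occupies Appendices \ref{app:iter}--\ref{app:digital}. Some condition on shifts is needed in (iii), because by \eqref{eq:hom} the transforms of three equally spaced translates lie on a line. If the sets contain only images with all pixels positive, the condition simply says that they are disjoint.

Averaging in transform space, which is used in \cite{kpr} to model image variations, turns out to lose very little.

\begin{corollary}
\label{cor:mean}
In the setting of Theorem \ref{thm:digital}, let $p$ be a random digital image with an arbitrary distribution. The mean transform $\mathbb E\,\It_p$ determines the distribution of $p$ up to shifts, that is, the distribution of $p^\circ$.
\end{corollary}

The conclusion of Theorem \ref{thm:digital} depends on the tails of the kernel, but it is not confined to the Gaussian.

\begin{proposition}
\label{prop:kernels}
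(a) Fix $\Gamma$, $\sigma>0$ and an even probability density $\phi_*$ with finite second moment. For all but countably many $\varepsilon\in[0,1]$, the conclusions of Theorem \ref{thm:digital} hold for $\phi=(1-\varepsilon)\phi_*+\varepsilon\phi_\sigma$.

(b) Let $\phi$ have compact support and let $\Gamma=\{1,\dots,N\}^2$. If $N$ is large enough, there are two disjoint sets of four digital images, with all pixels positive, that are not linearly separable in transform space.
\end{proposition}

Thus nearest neighbor, bilinear and B-spline kernels all fail on large grids, and adding an arbitrarily faint Gaussian halo can repair each of them. Both results are proved in Appendix \ref{app:digital}.

\subsection{Linear separability at unlimited resolution}

Call a map $\Phi$ from $\M$ to a real normed space \emph{admissible} if it has the three properties listed above:
\begin{enumerate}
\item[i)] $\Phi$ is continuous on each $\M_R$;
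\item[ii)] for each $\mu$, the map $(a,b)\mapsto\Phi(\mu_{a,b})$ is affine on $(0,\infty)\times\R^2$;
\item[iii)] $\sum_S(-1)^{|S|}\Phi(\mu_S)=0$ for every three-patch family.
\end{enumerate}
These conditions mention neither projections nor quantiles. Condition iii) alone is weak. For example, every linear or quadratic feature of the image satisfies it.

\begin{theorem}
\label{thm:char}
A functional $L:\M\to\R$ is admissible if and only if there are $w^{(1)},w^{(2)},\ldots\in\HH$ such that
\[
L(\mu)=L(\delta_0)+\lim_{m\to\infty}\langle w^{(m)},\mt\rangle
\]
uniformly on every $\M_R$.
\end{theorem}

\begin{corollary}
\label{cor:crit}
Let $\P,\Q\subset\M_R$ be nonempty and closed.

(a) They are linearly separable in Radon-CDT space if and only if some admissible functional is positive on $\P$ and negative on $\Q$.

(b) Every admissible transform has the form $\Phi(\mu)=\Phi(\delta_0)+T\mt$, where $T$ is a linear map, not necessarily bounded, on the span of the Radon-CDTs. If a closed hyperplane strictly separates $\Phi(\P)$ from $\Phi(\Q)$, then $\P$ and $\Q$ are linearly separable in Radon-CDT space.
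\end{corollary}

In other words, a continuous transform that obeys the analogues of \eqref{eq:hom} and \eqref{eq:three} obeys every affine relation among Radon-CDTs, and it separates no further pair of closed classes.

The two theorems are linked by digitization. Given $\mu\in\M_R$ and $h>0$, move its mass to the nearest point of $h\mathbb Z^2$, with a fixed rule for ties, and interpolate with $\phi_h$. Let $\P_h$ be the class obtained in this way from $\P$.

\begin{corollary}
\label{cor:refine}
Let $\P,\Q\subset\M_R$ be nonempty and closed, and suppose that no element of $\P$ is a translate of an element of $\Q$. Then $\P_h$ and $\Q_h$ are linearly separable for all sufficiently small $h$, and
\[
|\marg(\P_h,\Q_h)-\marg(\P,\Q)|\le4h .
\]
In particular, the digital margin stays bounded away from zero as $h\to0$ exactly when the condition in Corollary \ref{cor:crit}(a) holds.
\end{corollary}

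For the proofs, see Appendices \ref{app:points} and \ref{app:char}.

\section{Numerical considerations}
\label{sec:num}

\subsection{Projection angles}

An implementation uses finitely many projections. For a given degree, finitely many are enough.

\begin{proposition}
\label{prop:angles}
In the setting of Theorem \ref{thm:digital}, let $k\ge2$ and $M=\binom{|\Gamma|+k}{k+1}$. For almost every choice of angles $\theta_1,\dots,\theta_M$, each shift-invariant polynomial of degree at most $k$ can be written on $\Delta$ as
\[
\sum_{m=1}^M\int_0^1\big(\alpha_mw_k(u)+\beta_mw_{k+1}(u)\big)\It_p(u,\theta_m)\,du
\]
with real coefficients $\alpha_m,\beta_m$.
\end{proposition}

The proof is in Appendix \ref{app:digital}. The angles may be drawn from an arbitrarily short arc. Since the classifier in Theorem \ref{thm:digital}(iii) is a polynomial, it too needs only finitely many angles, although their number depends on the classes.

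\subsection{Computing the weights}

The coefficients solve two linear systems with $M$ unknowns each, whose matrix entries are the one-dimensional integrals \eqref{eq:J} below. For fixed $k$ the size of these systems is polynomial in the number of pixels. We prove that they are solvable, and we do not estimate their conditioning.

\section{Examples}
\label{sec:ex}

\subsection{Spectra and convolutional networks}

Each value of the power spectrum of $\sum_xp_x\delta_x$ is a shift-invariant quadratic polynomial. The real and imaginary parts of its bispectrum are shift-invariant cubics. By Theorem \ref{thm:digital}(i), all of them are exact linear functionals of $\It_p$. Now let $\Gamma\subset\mathbb Z^2$, extend $p$ by zero, and apply a convolutional network with finite filters, unit stride, continuous activations and global max pooling. Its output is continuous and shift-invariant. By part (ii), one linear functional in transform space approximates it uniformly to any prescribed accuracy.

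\subsection{Parity of three edits}

In a three-patch family, put $\mu_S$ in one class if $|S|$ is even and in the other if $|S|$ is odd. By \eqref{eq:three} the two classes have the same mean transform at every angle. No choice of reference, angles or training method gives a linear classifier that separates them. Gaussian interpolation escapes this obstruction because a change to one pixel is no longer confined to a disk.

\subsection{Deformations and mirror images}

Let a family of continuous maps of a disk into itself be compact in the uniform topology, and apply it to a closed set of templates supported in that disk. The resulting class is closed. Corollary \ref{cor:refine} applies to any two such classes with no translate in common, however large or nonrigid the deformations are.

The limiting margin can be zero. Let $\P$ consist of the rotations of $\mu\in\M_R$ about the origin, and let $\Q$ consist of the rotations of its mirror image. The average of either class over rotations is $\frac1{2\pi}\int_0^{2\pi}\mt(u,\theta)\,d\theta$, so $\marg(\P,\Q)=0$. If no rotation followed by a translation carries $\mu$ to its mirror image, then $0<\marg(\P_h,\Q_h)\le4h$ for all small $h$.

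\section{Summary and discussion}
\label{sec:con}

We have described the linear classifiers of Radon-CDT space in two settings. On Gaussian-interpolated digital images they represent all shift-invariant polynomials and approximate all continuous shift-invariant functions. Linear separability there needs neither a template nor convex classes. On compactly supported planar images of unlimited resolution, their limits are exactly the continuous functionals that are affine under translation and scaling and satisfy the three-patch identity.

Theorem \ref{thm:digital} is a statement about the exact transform with an untruncated kernel. It does not say that every problem can be learned from few samples or at low numerical precision. Corollary \ref{cor:refine} identifies the problems whose margin does not vanish with the pixel size. For the others, Corollary \ref{cor:crit}(b) gives a design constraint: a continuous transform that linearizes translation and scaling can separate them only by violating the three-patch identity.

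We have not obtained quantitative lower bounds for the digital margin. We also do not know whether one finite set of angles suffices for all problems on a given grid, and our proof of Theorem \ref{thm:char} is specific to the plane.

\begin{thebibliography}{99}

\bibitem{kpr} S. Kolouri, S. R. Park, and G. K. Rohde, ``The Radon cumulative distribution transform and its application to image classification,'' \emph{IEEE Trans. Image Process.}, vol. 25, 2016. arXiv:1511.03206.

\bibitem{cdt} S. R. Park, S. Kolouri, S. Kundu, and G. K. Rohde, ``The cumulative distribution transform and linear pattern classification,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 45, 2018. arXiv:1507.05936.

\bibitem{subspace} M. Shifat-E-Rabbi, X. Yin, A. H. M. Rubaiyat, S. Li, S. Kolouri, A. Aldroubi, J. M. Nichols, and G. K. Rohde, ``Radon cumulative distribution transform subspace modeling for image classification,'' \emph{J. Math. Imaging Vis.}, vol. 63, 2021.

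\bibitem{alr} A. Aldroubi, S. Li, and G. K. Rohde, ``Partitioning signal classes using transport transforms for data analysis and machine learning,'' arXiv:2008.03452.

\bibitem{mc} C. Moosm\"uller and A. Cloninger, ``Linear optimal transport embedding: Provable Wasserstein classification for certain rigid transformations and perturbations,'' arXiv:2008.09165.

\bibitem{shear} V. Khurana, H. Kannan, A. Cloninger, and C. Moosm\"uller, ``Supervised learning of sheared distributions using linearized optimal transport,'' arXiv:2201.10590.

\bibitem{bbb1} M. Beckmann, R. Beinert, and J. Bresch, ``Max-normalized Radon cumulative distribution transform for limited data classification,'' arXiv:2411.16282.

\bibitem{bbb2} M. Beckmann, R. Beinert, and J. Bresch, ``Normalized Radon cumulative distribution transforms for invariance and robustness in optimal transport based image classification,'' arXiv:2506.08761.

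\bibitem{bbb3} M. Beckmann, R. Beinert, and J. Bresch, ``Generalizations of the normalized Radon cumulative distribution transform for limited data recognition,'' arXiv:2512.08099.

\bibitem{sbk} C. Sonis, J. Bresch, and G. Kutyniok, ``From affine transformations to orthogonal orbits: A Radon-CDT metric on affine classes,'' arXiv:2611.40043.

\bibitem{kzr} S. Kolouri, Y. Zou, and G. K. Rohde, ``Sliced Wasserstein kernels for probability distributions,'' arXiv:1511.03198.

\bibitem{mpc} D. Meunier, M. Pontil, and C. Ciliberto, ``Distribution regression with sliced Wasserstein kernels,'' arXiv:2202.03926.

\bibitem{hosking} J. R. M. Hosking, ``L-moments: Analysis and estimation of distributions using linear combinations of order statistics,'' \emph{J. Roy. Statist. Soc. B}, vol. 52, 1990.

\bibitem{vitale} R. A. Vitale, ``Expected convex hulls, order statistics, and Banach space probabilities,'' \emph{Acta Appl. Math.}, vol. 9, 1987.

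\bibitem{plackett} R. L. Plackett, ``A reduction formula for normal multivariate integrals,'' \emph{Biometrika}, vol. 41, 1954.

\bibitem{chen} K.-T. Chen, ``Iterated path integrals,'' \emph{Bull. Amer. Math. Soc.}, vol. 83, 1977.

\bibitem{ddms} M. Deneufch\^atel, G. H. E. Duchamp, Hoang Ngoc Minh, and A. I. Solomon, ``Independence of hyperlogarithms over function fields via algebraic combinatorics,'' arXiv:1101.4497.

\bibitem{mcmullen} P. McMullen, ``Continuous translation invariant valuations on the space of compact convex sets,'' \emph{Arch. Math.}, vol. 34, 1980.

\bibitem{mp} M. Minsky and S. Papert, \emph{Perceptrons}. MIT Press, 1969.

\end{thebibliography}

\appendices

\section{Iterated Gaussian integrals}
\label{app:iter}

Let $G(s)=\erf(s/\sqrt2)$. In this appendix and the next, a prime denotes $d/d\theta$. For $v\in\R^2$ put
\[
\ell_v(\theta)=v\cdot\xi_\theta,\qquad \omega_v=(G\circ\ell_v)'=\sqrt{2/\pi}\;\ell_v'\,e^{-\ell_v^2/2}.
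\]
To each word $\bv=v_1\cdots v_m$ with letters in $\R^2$ we attach an entire function of $\theta$, by $[\emptyset]=1$ and
\[
[v\bv](\theta)=\int_0^\theta\omega_v(\tau)\,[\bv](\tau)\,d\tau .
\]
It is odd in each letter, and in particular it vanishes if a letter is zero. Let $\V$ contain exactly one vector from each pair $\{v,-v\}$ with $v\neq0$.

\begin{lemma}
\label{lem:iter}
The functions $[\bv]$, for words $\bv$ with letters in $\V$, are linearly independent over the trigonometric polynomials.
\end{lemma}

\begin{proof}
Put $z=e^{i\theta}$, so that $d/d\theta=iz\,d/dz$. Let $\RR$ be the ring of formal finite sums $\sum_gq_ge^g$, where each $q_g$ is a rational function of $z$ and $g$ runs over the additive group $\{\lambda z^2+\bar\lambda z^{-2}:\lambda\in\C\}$. Differentiation acts by $(qe^g)'=(q'+g'q)e^g$.

\emph{Step 1. A nonzero ideal of $\RR$ that is closed under differentiation contains $1$.} Take a nonzero element of the ideal with the fewest terms. After multiplication by a unit $qe^g$, its term with $g=0$ is $1$. Its derivative then has fewer terms, so it is zero. Any other term would satisfy $q_g'+g'q_g=0$. This makes $q_g$ a nonzero multiple of $e^{-g}$, which is not rational. So the element is $1$.

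The formal sums that vanish as meromorphic functions form such an ideal and do not include $1$. We may therefore identify $\RR$ with a ring of functions. It contains the trigonometric polynomials.

\emph{Step 2. If $f\in\RR$ and $f'=\sum_{v\in\V}c_v\omega_v$ is a finite sum with constants $c_v$, then all $c_v=0$.} Regard $v$ as a complex number. Then $\ell_v=(\bar vz+vz^{-1})/2$ and $\omega_v=C_v\ell_v'e^{g_v}$, where $C_v>0$ and
\[
g_v=-(\bar v^2z^2+v^2z^{-2})/8 .
\]
The $g_v$, $v\in\V$, are distinct and nonzero. The coefficient $q$ of $e^{g_v}$ in $f$ thus satisfies
\[
q'+g_v'q=c_vC_v\ell_v' .
\]
A pole of $q$ in $\C\setminus\{0\}$ would give a pole on the left side, so $q$ is a Laurent polynomial. If $q\ne0$, the left side has nonzero terms in two degrees that differ by at least $4$. The right side involves only the degrees $\pm1$. Hence $q=0$ and $c_v=0$.

\emph{Step 3.} We follow the argument of \cite[Theorem 1]{ddms}. Call a finite family $(f_\bv)$ in $\RR$ a relation if $\sum f_\bv[\bv]=0$. Differentiation produces the relation with coefficients
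\begin{equation}
f_\bv'+\sum_{v\in\V}f_{v\bv}\,\omega_v .
\label{eq:der}
\end{equation}
Suppose that a nontrivial relation exists. Choose one whose maximal word length $m$ is least and, subject to this, whose set $S$ of words of length $m$ is smallest. Clearly $m\ge1$. Fix a word $v_0\bv_0\in S$.

Consider all relations that involve only words of $S$ and shorter words. Their coefficients at $v_0\bv_0$ form a nonzero ideal closed under differentiation. By Step 1, one of these relations has $f_{v_0\bv_0}=1$. Its derivative does not involve $v_0\bv_0$, so it is trivial by minimality. Thus \eqref{eq:der} vanishes for every $\bv$. For words of length $m$ this says that $f_\bv$ is constant. For $\bv=\bv_0$ it then contradicts Step 2.
\end{proof}

\section{Independence of the moment kernels}
\label{app:kernel}

Fix $k\ge2$ and define, for $y\in\R^k$,
\begin{equation}
J_k(y)=\int_\R\Big(\prod_{j=1}^kG(s-y_j)-\sgn(s)^k\Big)ds .
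\label{eq:J}
\end{equation}
For a tuple $X=(x_1,\dots,x_k)$ of points in the plane, write $X\xi=(x_j\cdot\xi)_j$. The tuple is \emph{centered} if $\sum_jx_j=0$, and $X^\circ$ denotes the centered translate of $X$. We call a function $c$ of centered $k$-tuples \emph{balanced} if it is symmetric under permutations and $c(-X)=(-1)^kc(X)$. Since $G$ is odd, $X\mapsto J_k(X\xi_\theta)$ is balanced.

\begin{lemma}
\label{lem:kernel}
The functions $\theta\mapsto J_k(X\xi_\theta)$ are real analytic. If $c$ is balanced and finitely supported, and
\begin{equation}
\sum_Xc(X)J_k(X\xi_\theta)=0\qquad\text{for all }\theta\in(0,\pi),
\label{eq:rel}
\end{equation}
then $c=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to iterated integrals.} Let $\gamma_\tau$ be the centered normal density of variance $\tau$, so that $dG/ds=2\gamma_1$. For a set $S$ of $m\ge1$ indices, let $\bar y_S$ be the mean of the $y_j$ with $j\in S$, and put
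\[
A_S(y)=\int_\R\gamma_{1/m}(s-\bar y_S)\prod_{l\notin S}G(s-y_l)\,ds .
\]
Then $\partial J_k/\partial y_j=-2A_{\{j\}}$ and $A_{\{1,\dots,k\}}=1$. For $l\notin S$, completing the square gives
\begin{multline*}
\gamma_{1/m}(s-\bar y_S)\,\gamma_1(s-y_l)\\
=\gamma_{1+1/m}(\bar y_S-y_l)\,\gamma_{1/(m+1)}(s-\bar y_{S\cup\{l\}}).
\end{multline*}
Hence $\partial A_S/\partial y_l=-2\gamma_{1+1/m}(\bar y_S-y_l)A_{S\cup\{l\}}$. Since $A_S$ depends only on the differences $\bar y_S-y_l$, we obtain
\begin{equation}
dA_S=\sum_{l\notin S}A_{S\cup\{l\}}\;dG\Big(\sqrt{\tfrac m{m+1}}\,(\bar y_S-y_l)\Big).
\label{eq:plackett}
\end{equation}

On centered tuples we use the orthonormal Helmert coordinates
\[
v_m=\sqrt{\tfrac m{m+1}}\Big(\frac{x_1+\dots+x_m}m-x_{m+1}\Big),\quad 1\le m<k,
\]
and we write $c(X)=c(v_1,\dots,v_{k-1})$. Set $y=X\xi_\theta$ and integrate \eqref{eq:plackett} in $\theta$, by downward induction on $|S|$. We find that $A_{\{j\}}$ is a linear combination, with constant coefficients, of functions $[\bv]$ of length at most $k-1$. Its part of length $k-1$ is the sum of $[v_1\cdots v_{k-1}]$ over the $(k-1)!$ reorderings of $X$ that begin with index $j$. Moreover,
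\[
\frac{d}{d\theta}J_k(X\xi_\theta)=-2\sum_j\ell_{x_j}'A_{\{j\}}(X\xi_\theta).
\]
This proves analyticity, so \eqref{eq:rel} holds for all $\theta$.

\emph{Step 2: the longest words.} Differentiate \eqref{eq:rel}. Since $c$ is symmetric, the part of length $k-1$ is a nonzero constant times
\[
\sum_Xc(X)\,\ell'_{x_1}[v_1\cdots v_{k-1}]=\frac1{\sqrt2}\sum_Xc(X)\,\ell'_{v_1}[v_1\cdots v_{k-1}].
\]
For the equality we averaged over the exchange of $x_1$ and $x_2$, which reverses $v_1$ and fixes the other coordinates. Now rewrite all words with letters in $\V$ and apply Lemma \ref{lem:iter}. Both $c$ and $\ell'_{v_1}[v_1\cdots v_{k-1}]$ are even in $v_1$, and the latter is odd in each other letter. Therefore, whenever $v_1\ne0$,
\begin{equation}
\sum_{\epsilon_2,\dots,\epsilon_{k-1}=\pm1}\!\!\!\epsilon_2\cdots\epsilon_{k-1}\,c(v_1,\epsilon_2v_2,\dots,\epsilon_{k-1}v_{k-1})=0 .
\label{eq:signs}
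\end{equation}
If one of $v_2,\dots,v_{k-1}$ is zero, \eqref{eq:signs} holds trivially.

\emph{Step 3: reflections.} We show by induction on $k$ that a finitely supported balanced function satisfying \eqref{eq:signs} vanishes at every $X\neq0$.

For $k=2$ this is \eqref{eq:signs} itself. For $k=3$ and $v_1\neq0$, we use \eqref{eq:signs}, symmetry and parity in turn to get
\[
c(v_1,v_2)=c(v_1,-v_2)=c(-v_1,-v_2)=-c(v_1,v_2).
\]
So $c(X)=0$ if $x_1\neq x_2$, and by symmetry $c(X)=0$ for all $X\ne0$.

Let $k\ge4$. Fix $v\in\R^2$ and regard $Y=(v_1,\dots,v_{k-2})$ as a centered $(k-1)$-tuple. Put $c_v(Y)=c(Y,v)-c(Y,-v)$. Permutations of $x_1,\dots,x_{k-1}$ fix $v_{k-1}$, so $c_v$ is symmetric. Also
\[
c_v(-Y)=(-1)^k\big(c(Y,-v)-c(Y,v)\big)=(-1)^{k-1}c_v(Y),
\]
and $c_v$ satisfies \eqref{eq:signs} for $k-1$. By induction, $c(Y,v)=c(Y,-v)$ for $Y\ne0$. For $Y=0$, parity gives $|c(0,v)|=|c(0,-v)|$. Thus the support of $c$ is invariant under reversal of $v_{k-1}$.

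Let $\rho_j$ be the orthogonal reflection of $\{y\in\R^k:\sum y_l=0\}$ in its hyperplane $y_j=0$. It acts on a centered tuple through each of the two planar coordinates. On centered tuples $v_{k-1}$ is a nonzero multiple of $x_k$, so reversing it is the map $\rho_k$. By symmetry the support of $c$ is invariant under every $\rho_j$.

The normal of $\rho_j$ is the $j$th unit vector minus $(1,\dots,1)/k$. The angle between two such normals has cosine $-1/(k-1)$. This angle is not a rational multiple of $\pi$, because $2/(k-1)$ is not an algebraic integer for $k\ge4$. Hence, for $i\ne j$, the map $\rho_i\rho_j$ is a rotation of infinite order in the plane of the two normals. Each $X$ in the finite support of $c$ is fixed by a positive power of it. Both coordinate vectors of $X$ are then orthogonal to the two normals, which means $x_i=x_j=0$. As $i$ and $j$ are arbitrary, $X=0$. This completes the induction.

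It remains to treat $c(0)$. For odd $k$ it vanishes by parity. For even $k$ we have $J_k(0)=\int(G^k-1)\,ds<0$, so it vanishes by \eqref{eq:rel}.
\end{proof}

\section{Linear separability of digital images}
\label{app:digital}

\begin{proof}[Proof of Theorem \ref{thm:digital}]
By \eqref{eq:hom} we may rescale $\Gamma$ and assume $\sigma=1$. For $X\in\Gamma^k$ write $p^X=p_{x_1}\cdots p_{x_k}$.

\emph{Step 1: a moment identity.} Fix $\theta$, and let $F(s)=F_{I_p}(s,\theta)$ and $W(u)=(2u-1)^k$. We have $2F(s)-1=\sum_xp_xG(s-x\cdot\xi_\theta)$ and $\sum_Xp^X=1$. By Fubini's theorem,
\begin{align*}
\sum_{X\in\Gamma^k}J_k(X\xi_\theta)p^X&=\int_\R\big(W(F(s))-W(\mathbf 1_{s>0})\big)ds\\
&=-\int_0^1\frac{dW}{du}(u)\,\It_p(u,\theta)\,du .
\end{align*}
Adding $t$ to every $y_j$ decreases $J_k(y)$ by $(1-(-1)^k)t$. If $\bar x$ denotes the mean of the points of $X$, then $\sum_X(\bar x\cdot\xi_\theta)p^X=\int_0^1\It_p(u,\theta)\,du$. Together these give
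\begin{equation}
\int_0^1w_k(u)\It_p(u,\theta)\,du=\sum_{X\in\Gamma^k}J_k(X^\circ\xi_\theta)\,p^X .
\label{eq:moment}
\end{equation}

\emph{Step 2: spanning.} Let $\EE_k$ be the space of balanced real functions on the finite set $\{\pm X^\circ:X\in\Gamma^k\}$. Define $j_{k,\theta}\in\EE_k$ by $j_{k,\theta}(X)=J_k(X\xi_\theta)$. Lemma \ref{lem:kernel} says that only the zero element of $\EE_k$ is orthogonal to all $j_{k,\theta}$. So these vectors span $\EE_k$.

The integrals $\int_0^\pi\alpha(\theta)j_{k,\theta}\,d\theta$ with $\alpha\in L^2$ form a subspace of $\EE_k$. It is closed, and by continuity in $\theta$ it contains every $j_{k,\theta}$. Hence it is all of $\EE_k$. By \eqref{eq:moment}, for each balanced $f$ the polynomial $\sum_Xf(X^\circ)p^X$ equals $\langle\alpha w_k,\It_p\rangle$ for some $\alpha$.

\emph{Step 3: proof of (i).} Using $\sum_xp_x=1$, write $P$ on $\Delta$ as a homogeneous polynomial $\sum_{X\in\Gamma^k}f(X)p^X$ with $f$ symmetric. Fix $b\in\R^2$ and let $\Gamma_b=\Gamma\cap(\Gamma-b)$. Shift invariance gives
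\[
\sum_{X\in\Gamma_b^k}\big(f(X)-f(X+b)\big)p^X=0
\]
for all $p\in\Delta$ supported in $\Gamma_b$. By homogeneity this holds on the whole nonnegative orthant, so the symmetric coefficients vanish. Thus $f(X)=f_0(X^\circ)$ for a symmetric function $f_0$, which we extend by zero to all centered tuples.

Split $f_0=f_1+f_2$ into symmetric functions with $f_1(-X)=(-1)^kf_1(X)$ and $f_2(-X)=(-1)^{k+1}f_2(X)$. The function $f_1$ is balanced. For a centered $(k+1)$-tuple $Z$, let $f_3(Z)$ be the average of $f_2(X^\circ)$ over the $k+1$ tuples $X$ obtained by deleting one entry of $Z$. Then $f_3$ is balanced in degree $k+1$, and on $\Delta$
\[
P(p)=\sum_{X\in\Gamma^k}f_1(X^\circ)p^X+\sum_{Z\in\Gamma^{k+1}}f_3(Z^\circ)p^Z .
\]
Step 2, in degrees $k$ and $k+1$, proves (i).

\emph{Step 4: proof of (ii) and (iii).} The shift-invariant polynomials form an algebra containing the constants. It contains all central moments of $\sum_xp_x\delta_x$, and these determine $p$ up to a shift. The Stone--Weierstrass theorem on the compact quotient $\{p^\circ:p\in\Delta\}$ gives (ii).

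For (iii), let $d_\P(p)=\min_{q\in\P}W_2(p^\circ,q^\circ)$ and define $d_\Q$ likewise. By hypothesis $d_\P+d_\Q>0$. The function $2(d_\Q-d_\P)/(d_\Q+d_\P)$ is continuous and shift-invariant, and it equals $2$ on $\P$ and $-2$ on $\Q$. Approximate it to within $1$ using (ii). The resulting $w$ has $\int_0^1w(u,\theta)\,du=0$, so \eqref{eq:hom} gives $\langle w,\mt_{a,b}\rangle=a\langle w,\mt\rangle$. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mean}]
By Theorem \ref{thm:digital}(ii), the mean transform determines $\mathbb E\,\Psi(p^\circ)$ for every continuous function $\Psi$ on the compact metric space $\{p^\circ:p\in\Delta\}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:angles}]
Counting multisets gives $\dim\EE_k\le\binom{|\Gamma|+k-1}{k}\le M$ and $\dim\EE_{k+1}\le M$. By Step 2, the determinant of the first $\dim\EE_k$ vectors $j_{k,\theta_m}$ is not identically zero as a function of the angles. It is analytic, so it is nonzero almost everywhere. The same holds in degree $k+1$. Now use \eqref{eq:moment} and Step 3.
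\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:kernels}]
(a) In \eqref{eq:J}, replace $G$ at angle $\theta$ by $2F_\phi(\cdot,\theta)-1$. This function is odd, and its difference from $\sgn$ is continuous in $\theta$ as an element of $L^1(\R)$. Step 1 is unchanged. The new vectors $j_{k,\theta}$ lie in $\EE_k$, are continuous in $\theta$, and are polynomials in $\varepsilon$. Choose angles at which they form a basis for $\varepsilon=1$. The determinant is a nonzero polynomial in $\varepsilon$, so they form a basis for all but finitely many $\varepsilon$. Exclude these values for every $k$. The proof of Theorem \ref{thm:digital} then applies, since it used Lemma \ref{lem:kernel} only to obtain this spanning property.

(b) Let $\phi$ be supported in the disk of radius $r$ about the origin. For large $N$, no line meets all three disks of radius $r+1$ centered at three corners of the grid. Start from the uniform digital image. At each of these corners, consider the edit that moves half of the corner pixel's intensity to an adjacent pixel. The eight resulting digital images are distinct and positive, and their interpolants form a three-patch family. By \eqref{eq:three}, those with an even number of edits and those with an odd number have the same mean transform.
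\end{proof}

\section{Admissible functionals on point clouds}
\label{app:points}

Let $L$ be an admissible functional with $L(\mu_{a,b})=aL(\mu)$ for all $\mu,a,b$. Let $O_\tau$ be the rotation by $\tau$, let $\chi$ be a smooth function on the circle, and put
\[
L^\chi(\mu)=\int_0^{2\pi}\chi(\tau)\,L\big((O_\tau)_\#\mu\big)\,d\tau .
\]
For $X\in(\R^2)^n$ let $\mu_X=\frac1n\sum_i\delta_{x_i}$. For $y\in\R^n$ let $T_r(y)$ be the sum of the $r$ largest entries.

\begin{lemma}
\label{lem:points}
For each $n\ge3$ there are smooth functions $b_1,\dots,b_n$ on the circle such that, for all $X\in(\R^2)^n$,
\[
L^\chi(\mu_X)=\sum_{r=1}^n\int_0^{2\pi}b_r(\theta)\,T_r(X\xi_\theta)\,d\theta .
\]
\end{lemma}

\begin{proof}
Put $K_0(X)=L(\mu_X)$ and $K(X)=L^\chi(\mu_X)$. Both are continuous, symmetric, translation invariant and positively homogeneous of degree one. Derivatives are taken in the sense of distributions, and $\nabla_i$ is the gradient in $x_i$.

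For $i\ne j$, let $U_{ij}$ be the open set on which $x_i\ne x_j$ and no other point lies on the line through them. On $U_{ij}$, let $r(i,j)\in\{0,\dots,n-2\}$ be the number of points to the left of the directed line from $x_i$ to $x_j$. Let $U=\bigcap U_{ij}$.

\emph{Step 1: pair interactions.} Let $X\in U_{ij}$ and $l\ne i,j$. The points $x_i,x_j,x_l$ are not collinear, so no line meets three sufficiently small disks around them. Moving each of these points within its disk produces a three-patch family. The mixed third differences of $K_0$ in these variables thus vanish near $X$, and
\[
\nabla_l\nabla_i\nabla_jK_0=0\quad\text{on }U_{ij}.
\]

Put $v=x_j-x_i$ and write $x_l=x_i+z_lv$, using complex multiplication. In the coordinates $x_i$, $v$, $(z_l)$, each component of $U_{ij}$ is the product of $\R^2$, $\R^2\setminus\{0\}$ and $n-2$ open half-planes. On it the matrix $\nabla_i\nabla_jK_0$ is independent of every $z_l$. By translation invariance it is also independent of $x_i$. By symmetry it depends on the indices and on the component only through $r(i,j)$. Therefore it equals $H^0_{r(i,j)}(v)$, where $H^0_r$ is a matrix of distributions on $\R^2\setminus\{0\}$, homogeneous of degree $-1$.

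Rotations preserve $r(i,j)$, so on $U_{ij}$
\begin{equation}
\nabla_i\nabla_jK=H_{r(i,j)}(x_j-x_i),
\label{eq:hess}
\end{equation}
where $H_r(v)=\int\chi(\tau)O_\tau^TH_r^0(O_\tau v)O_\tau\,d\tau$. Each entry of $H_r^0$ is $|v|^{-1}$ times a distribution on the circle. Hence $H_r$ is smooth on $\R^2\setminus\{0\}$. Exchanging $i$ and $j$ gives
\begin{equation}
H_{n-2-r}(-v)=H_r(v)^T .
\label{eq:swap}
\end{equation}

\emph{Step 2: the form of $H_r$.} Write $H_r^{ab}$ for the entries. Differentiating \eqref{eq:hess} in $x_i$ shows that $\partial_cH_r^{ab}$ is symmetric in $a,c$. Differentiating in $x_j$ shows that it is symmetric in $b,c$. It is thus symmetric in all three indices. Euler's identity $\sum_cv_c\partial_cH_r^{ab}=-H_r^{ab}$ then shows that $H_r$ is a symmetric matrix, and that
\[
\partial_c\sum_bH_r^{ab}v_b=\sum_bv_b\partial_bH_r^{ac}+H_r^{ac}=0 .
\]
So $H_r(v)v$ is a constant vector $\beta_r$. By \eqref{eq:swap}, $\beta_{n-2-r}=-\beta_r$.

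Let $\psi_r(v)=(\beta_r\cdot v)\log|v|$. Its Hessian is homogeneous of degree $-1$ and also maps $v$ to $\beta_r$. The difference $H_r-\nabla^2\psi_r$ is symmetric and annihilates $v$. Consequently
\begin{equation}
H_r(v)=\nabla^2\psi_r(v)+\frac{a_r(\theta)}{|v|}\,\xi_\theta\xi_\theta^T,
\label{eq:form}
\end{equation}
where $\xi_\theta$ is the left unit normal of $v$ and $a_r$ is smooth. Since $\psi_{n-2-r}(-v)=\psi_r(v)$, equation \eqref{eq:swap} gives $a_{n-2-r}(\theta+\pi)=a_r(\theta)$.

\emph{Step 3: subtracting sorted projections.} Define
\[
K_1(X)=-\frac12\sum_{r=0}^{n-2}\int_0^{2\pi}a_r(\theta)\,T_{r+1}(X\xi_\theta)\,d\theta .
\]
On $U$ we have
\[
\nabla_iK_1=-\frac12\sum_r\int_{\Theta_{i,r}}a_r(\tau)\,\xi_\tau\,d\tau,
\]
where $\Theta_{i,r}$ is the set of angles at which $x_i\cdot\xi_\tau$ is among the $r+1$ largest projections. This set is a finite union of arcs, whose endpoints are normal to vectors $x_l-x_i$.

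Fix $j\ne i$. Let $r=r(i,j)$ and let $\xi_\theta$ be the left normal of $v=x_j-x_i$. Exactly two endpoints depend on $x_j$. The angle $\theta$ is a lower endpoint in $\Theta_{i,r}$, and $\theta+\pi$ is an upper endpoint in $\Theta_{i,n-2-r}$. Since $\nabla_j\theta=\xi_\theta/|v|$,
\[
\nabla_i\nabla_jK_1=\frac{a_r(\theta)+a_{n-2-r}(\theta+\pi)}{2|v|}\,\xi_\theta\xi_\theta^T,
\]
which is the last term of \eqref{eq:form}. It follows that
\[
D=K-K_1+\sum_{i<j}\psi_{r(i,j)}(x_j-x_i)
\]
satisfies $\nabla_i\nabla_jD=0$ on $U$ for all $i\ne j$. Translating all points by $b$ changes $D$ by a fixed linear function of $b$. So $\sum_j\nabla_jD$ is constant, and $\nabla_i\nabla_iD=0$ as well. Thus $D$ is affine on each component of $U$.

\emph{Step 4: crossing a collinearity.} Take a configuration of distinct points with exactly one collinear triple. Label it so that this triple is $x_1,x_2,x_3$, with $x_2-x_1=se$ and $x_3-x_2=te$ for a unit vector $e$ and $s,t>0$. Let $r$ of the other points lie to the left. Every $e$ and every $r\in\{0,\dots,n-3\}$ can occur.

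Near this configuration, the smooth hypersurface $\Sigma$ given by $\det(x_2-x_1,x_3-x_1)=0$ has a connected part of $U$ on each side. The numbers $(r(1,2),r(2,3),r(1,3))$ equal $(r,r,r+1)$ on one side and $(r+1,r+1,r)$ on the other. The remaining $r(i,j)$ with $i<j$ do not change. Now $K-K_1$ is continuous and $D$ is affine on each side. So the jump in the logarithmic terms,
\[
\big((\beta_{r+1}-\beta_r)\cdot e\big)\big(s\log s+t\log t-(s+t)\log(s+t)\big),
\]
agrees locally on $\Sigma$ with an affine function of $X$. Slide $x_2$ along the line with all other points fixed. The second factor is strictly convex along this motion, so the first factor is zero. As $e$ and $r$ are arbitrary, all $\beta_r$ are equal. Since $\beta_{n-2-r}=-\beta_r$, they are all zero, and $D=K-K_1$.

The affine functions that represent $D$ on the two sides now agree on an open piece of $\Sigma$. This piece lies in no hyperplane, because its normal direction varies with $e$. So the two functions coincide. Hence $K-K_1$ is locally affine on the set of configurations with distinct points and at most one collinear triple. The complement of this set is a finite union of algebraic sets of codimension at least two, so the set is connected and dense. Therefore $K-K_1$ is affine everywhere.

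Finally, $K-K_1$ is symmetric and vanishes at $X=0$. For some $\beta\in\R^2$ it thus equals
\[
\beta\cdot\sum_ix_i=\frac1\pi\int_0^{2\pi}(\beta\cdot\xi_\theta)\,T_n(X\xi_\theta)\,d\theta ,
\]
which completes the proof.
\end{proof}

\section{Linear separability at unlimited resolution}
\label{app:char}

\begin{proof}[Proof of Theorem \ref{thm:char}]
By \eqref{eq:lip}, \eqref{eq:hom} and \eqref{eq:three}, affine functionals of $\mt$ are admissible. Admissibility passes to limits that are uniform on each $\M_R$.

Conversely, let $L$ be admissible. By condition ii),
\[
L(\mu_{a,b})=a\,\alpha(\mu)+\beta(\mu)\cdot b+\gamma(\mu).
\]
Letting $a\to0$ gives $L(\delta_b)=\beta(\mu)\cdot b+\gamma(\mu)$. So $\beta$ does not depend on $\mu$, and $\gamma=L(\delta_0)$. The mean of $\mu$ is
\[
\bar x(\mu)=\frac2\pi\int_0^\pi\!\!\int_0^1\mt(u,\theta)\,\xi_\theta\,du\,d\theta,
\]
which is linear in $\mt$. After subtracting $\gamma+\beta\cdot\bar x(\mu)$, we may assume that $L(\mu_{a,b})=aL(\mu)$.

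Fix $R$. The functional $L$ is uniformly continuous on $\M_R$. Hence $L^\chi\to L$ uniformly on $\M_R$ as $\chi$ runs through a smooth approximate identity. Fix $\chi$, let $X$ consist of $n$ independent samples from $\mu$, and put
\[
L_n(\mu)=\mathbb E\,L^\chi(\mu_X).
\]
We have $\mathbb E\,W_2(\mu_X,\mu)\to0$ uniformly on $\M_R$. To see this, partition the disk into finitely many small cells and note that the empirical mass of each cell has variance at most $1/(4n)$. Since $L^\chi$ is bounded and uniformly continuous on $\M_R$, it follows that $L_n\to L^\chi$ uniformly there.

The $s$th smallest entry of $X\xi_\theta$ has expectation
\[
n\binom{n-1}{s-1}\int_0^1u^{s-1}(1-u)^{n-s}\,\mt(u,\theta)\,du .
\]
Insert this in Lemma \ref{lem:points}, and fold the angles in $(\pi,2\pi)$ back to $(0,\pi)$. This gives $L_n(\mu)=\langle w,\mt\rangle$ for some $w\in\HH$ and all $\mu\in\M$. For each $m$ we can thus choose $w^{(m)}$ with error at most $1/m$ on $\M_m$.
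\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:crit}]
(a) A separating affine functional of $\mt$ is admissible. Conversely, let $L$ be admissible, positive on $\P$ and negative on $\Q$. By compactness $|L|\ge2\varepsilon$ on $\P\cup\Q$ for some $\varepsilon>0$. An approximation to within $\varepsilon$ from Theorem \ref{thm:char} separates the classes with positive margin.

(b) For every continuous linear functional $\lambda$, the composition $\lambda\circ\Phi$ is admissible. If a finite sum $\sum_ic_i\mt_i$ vanishes, Theorem \ref{thm:char} gives $\lambda\big(\sum_ic_i(\Phi(\mu_i)-\Phi(\delta_0))\big)=0$. By the Hahn--Banach theorem the argument of $\lambda$ is zero. So $T\mt=\Phi(\mu)-\Phi(\delta_0)$ extends to a well defined linear map. The assertion on separation follows from (a).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:refine}]
By compactness there is $\delta>0$ with $W_2(\mu^\circ,\nu^\circ)\ge\delta$ for all $\mu\in\P$ and $\nu\in\Q$. Rounding moves an image by at most $h/\sqrt2$ in $W_2$, and places it on the finite grid $\Gamma=\{x\in h\mathbb Z^2:|x|\le R+h\}$. If $\sqrt2h<\delta$, the closures in $\Delta$ of the two rounded classes have no shift in common. Theorem \ref{thm:digital}(iii) then gives a positive margin.

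Interpolation with $\phi_h$ moves an image by at most a further $\sqrt2h$. By \eqref{eq:lip}, each transform moves by at most $3\sqrt{\pi/2}\,h<4h$ in total. The margin changes by no more than this. The last assertion follows from Corollary \ref{cor:crit}(a).
\end{proof}

\end{document}
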